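# Spurious Valleys of Sigmoid Contrastive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Bangachev, Bresler, Noman and Polyanskiy identified the global minimizers of the SigLIP loss with trainable inverse temperature and bias, which they call constellations. They left open whether local optimization reaches them. We study this question for $N$ pairs of embeddings in dimension $d$. The obstruction we consider is a *spurious valley*, a connected component of a sublevel set on which the loss stays away from zero.

When both encoders are trainable, we prove that a spurious valley requires $N>e^{(d-3)/32}$. Below this size, for example at $d=768$ and $N=10^{10}$, every critical point is a strict saddle. Gradient flow with a small temperature penalty then reaches a constellation from almost every start.

Two constructions limit how far this guarantee can be extended. With one encoder locked, spurious valleys first appear at $N=(1+o(1))d$, although one coordinate of padding removes them. With both encoders trainable, they exist in every large dimension once $N\ge\exp(d^{C})$.

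## 1 Introduction

**Background.** Contrastive pretraining maps $N$ image-caption pairs to unit vectors $U_i,V_i\in\mathbb S^{d-1}$. The SigLIP models [ZMKB23, TGW+25] do so by minimizing

$$
L=\sum_i\ell(-z_{ii})+\sum_{i\ne j}\ell(z_{ij}),\qquad z_{ij}=t\langle U_i,V_j\rangle-b,\qquad \ell(y)=\log(1+e^y).\tag{1}
$$

The inverse temperature $t>0$ and the bias $b\in\mathbb R$ are trained along with the encoders.

The work [BBNP25] describes the outcome of successful training. If the loss tends to zero, every limit of the embeddings is an *$(\mathsf m,\mathsf b_{\mathsf{rel}})$-constellation* for some $\mathsf m\ge0$:

$$
\langle U_i,V_i\rangle\ge\mathsf b_{\mathsf{rel}}+\mathsf m\quad\forall i,\qquad\langle U_i,V_j\rangle\le\mathsf b_{\mathsf{rel}}-\mathsf m\quad\forall i\ne j.
$$

Conversely, a constellation with margin $\mathsf m>0$ has arbitrarily small loss for suitable $t,b$, and gives perfect retrieval. Below, "constellation" always means one with positive margin. Two questions remain.

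*1. The description assumes that optimization succeeds.* The loss is not convex. Guarantees for first-order methods are the first open direction listed in [BBNP25, Section 4], and the regime of interest there is $d\ll N\ll2^d$.

*2. For a locked encoder, only existence is known.* Any distinct vectors $U_1,\dots,U_N$ extend to a constellation. Supported by this and by experiments, [BBNP25] recommends the sigmoid loss for synchronizing with an arbitrary locked encoder, as in LiT [ZWM+22]. Locking could still block the way to these solutions.

**Our Contributions.** As in [BBNP25], we treat trainable embeddings as free unit vectors. We use the following notion from [VBB19].

**Definition 1** (Spurious Valley). A *spurious valley* is a connected component of a set $\{L<c\}$, in the space of trainable parameters, on which $\inf L>0$.

A component is spurious exactly when it contains no constellation. Indeed, $L<\log2$ forces a constellation, and for a constellation $L$ is convex in $(t,b)$ with infimum zero.

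No continuous descent method can leave a spurious valley. Moreover, such valleys survive every continuous surjective reparameterization. This includes the relative bias parameterization and the adapters of [BBNP25, Definition 1 and Observation 1].

**Problem 1.** *For a given $d$, find the smallest $N$ at which the sigmoid loss has a spurious valley.*

**1. An Exponential Lower Bound for Two Trainable Encoders.** Theorem 3.1 shows that there is no spurious valley when $d\ge32\log N+3$. For $N=10^{10}$ it suffices that $d\ge740$, which holds for all eight SigLIP models examined in [BBNP25].

**2. A Sharp Threshold for a Locked Encoder.** Theorem 3.2 constructs $d+O(d/\log d)$ locked embeddings with a spurious valley. At its bottom, one caption ranks its own image last. Proposition 1 shows that at least $d$ embeddings are needed, and that appending a zero coordinate removes all spurious valleys.

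**3. The Restriction on $N$ Is Necessary.** Constellations exist for every $N$, so one might hope that Theorem 3.1 holds for every $N$ in high dimension. Theorem 3.3 refutes this.

For large $d$ and absolute constants $c,C>0$, the results are as follows.

| Setting | No spurious valley | Spurious valleys occur |
|---|---|---|
| Both encoders trainable | $N\le e^{(d-3)/32}$ | $N\ge\exp(d^C)$ |
| One encoder locked (worst case) | $N\le d-1$ | $d+Cd/\log d\le N\le e^{cd}$ |
| One encoder locked and padded | every $N$ | never |

## 2 Background and Prior Work

**Solution Geometry with Sigmoid Loss.** The work [LCS24] studies minimizers at fixed temperature when $d\ge N$, and [BBNP25] treats trainable $t,b$ in all dimensions. The follow-up [BBKP26] shows, for general relevance matrices, that nearly optimal margins exist in dimension logarithmic in the data size. Its evidence that the sigmoid loss finds low-dimensional embeddings is experimental.

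**Landscapes with Free Embeddings.** The closest results we know exclude spurious local minima for cross-entropy [ZDZ+21], cross-entropy on spheres [YWZ+22], and the supervised contrastive loss [BT24]. They assume that the dimension exceeds the number of classes. In (1) each pair is its own class, so the analogous assumption is $d>N$. Burer–Monteiro theory for generic linear objectives needs $d$ of order $\sqrt N$ [BVB16], and this is necessary in that generality [WW20]. To our knowledge, neither a guarantee at $d=O(\log N)$ nor a high-dimensional spurious valley was known for (1).

**Ideas We Borrow.** Averaging a Hessian over tangent directions is standard in low-rank optimization, see e.g. [MMMO17]. The new ingredient in Theorem 3.1 is a first-order inequality that bounds the positive part of this average by an entropy. Proposition 1 is an instance of the principle that an unused dimension restores convexity [JBAS10]. Theorem 3.3 uses power diagrams [Aur87] and the principle that a properly stressed, infinitesimally rigid framework is a rigid tensegrity [RW81]. We prove what we need from both directly.

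## 3 Main Results

Throughout, $N\ge2$ and logarithms are natural. Put $y_{ii}=-z_{ii}$ and $y_{ij}=z_{ij}$ for $i\ne j$, so that $L=\sum_{i,j}\ell(y_{ij})$. The *weights* are $w_{ij}=\ell'(y_{ij})\in(0,1)$. We use

$$
\ell''\le\ell'\le\ell,\qquad y\le\ell(y)\le e^y,\qquad \ell(y)\ge e^y/2\ \text{ for }y\le0.
$$

*Rotating* a unit vector $x$ toward a unit vector $\zeta\perp x$ means following the curve $x\cos\epsilon+\zeta\sin\epsilon$.

### 3.1 An Exponential Lower Bound for Two Trainable Encoders

**Theorem 3.1** (Spurious Valleys Need Exponentially Many Pairs). *Suppose that $d\ge32\log N+3$ and that $U,V,t,b$ are all trainable. Then:*

1. *At every critical point, the Hessian of $L$ has a negative eigenvalue.*
2. *$L$ has no spurious valley.*
3. *For $0<\eta\le1/(3d)$, gradient flow on $L_\eta=L+\eta\log(t+1/t)$ converges to a constellation from almost every initial point. This holds in either of the coordinate systems $(\log t,b)$ and $(\log t,b/t)$.*

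All three statements follow from one lemma.

**Lemma 1.** *Let $d\ge32\log N+3$ and $0\le\eta\le1/(3d)$. Consider a point where the gradient of $L$ in $(U,V,b)$ vanishes and the Hessian in these variables is positive semidefinite. If $\partial_tL\ge-\eta$ and $t\,\partial_tL\le\eta$, then $y_{ij}<0$ for all $i,j$.*

*Proof.* Write $M_{ij}=\langle U_i,V_j\rangle$ and $S=\sum_{i,j}w_{ij}$. The equation $\partial_bL=0$ says

$$
\sum_iw_{ii}=\sum_{i\ne j}w_{ij}=S/2.\tag{2}
$$

Suppose that some $y_{ij}\ge0$. Then $w_{ij}\ge1/2$, so $S\ge1$.

*Step 1: An entropy bound.* We have $\sum w_{ij}y_{ij}=t\,\partial_tL+b\,\partial_bL\le\eta$. Also $\log(1/w_{ij})=\ell(-y_{ij})\ge\max(-y_{ij},0)$. By Jensen's inequality,

$$
\sum_{i,j}w_{ij}|y_{ij}|\le\eta+2\sum_{i,j}w_{ij}\log\frac1{w_{ij}}\le\eta+2S\log\frac{N^2}S\le\eta+4S\log N.\tag{3}
$$

*Step 2: Moving each vector toward its partner.* Choose a unit vector $e_i\perp U_i$ with $V_i=M_{ii}U_i+\sqrt{1-M_{ii}^2}\,e_i$. Let $P_i$ be the projection onto the $(d-2)$-dimensional space $\{U_i,e_i\}^\perp$. Stationarity under rotating $U_i$ toward $e_i$ gives

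$$
\sum_{j\ne i}w_{ij}\langle e_i,V_j\rangle=w_{ii}\sqrt{1-M_{ii}^2}.\tag{4}
$$

Let $\beta$ be the point of $[-1,1]$ nearest to $b/t$, and let $s=\sqrt{1-\beta^2}$. Then $|\beta^2-M_{ij}^2|\le2|y_{ij}|/t$ for all $i,j$. Since $\langle e_i,V_j\rangle^2=1-M_{ij}^2-\|P_iV_j\|^2$,

$$
\begin{aligned}
2s\langle e_i,V_j\rangle&\le s^2+\langle e_i,V_j\rangle^2\le2s^2+2|y_{ij}|/t-\|P_iV_j\|^2,\\
2s\sqrt{1-M_{ii}^2}&\ge2\min(s^2,1-M_{ii}^2)\ge2s^2-4|y_{ii}|/t.
\end{aligned}
$$

Multiply (4) by $2s$ and sum over $i$. The terms $2s^2$ cancel by (2), leaving $t\sum_{i\ne j}w_{ij}\|P_iV_j\|^2\le4\sum w_{ij}|y_{ij}|$. The same argument applies with $U$ and $V$ exchanged and the same projections. Hence

$$
t\sum_{i\ne j}w_{ij}\big(\|P_iV_j\|^2+\|P_jU_i\|^2\big)\le8\sum_{i,j}w_{ij}|y_{ij}|.\tag{5}
$$

*Step 3: Moving a pair sideways.* Rotate $U_i$ and $V_i$ simultaneously toward a unit vector $\zeta$ in the range of $P_i$. The second derivative of $L$ is

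$$
\begin{aligned}
&t^2\sum_{j\ne i}\big(\ell''(y_{ij})\langle\zeta,V_j\rangle^2+\ell''(y_{ji})\langle\zeta,U_j\rangle^2\big)\\
&\qquad-t\sum_{j\ne i}(w_{ij}M_{ij}+w_{ji}M_{ji})-2tw_{ii}(1-M_{ii}),
\end{aligned}
$$

and it is nonnegative. Summed over $i$, the second line equals $-t(S+2\partial_tL)$. Now sum the whole expression over an orthonormal basis of each range and over $i$. Using $\ell''\le\ell'$, (5) and (3), we get

$$
(d-2)(S-2\eta)\le8\eta+32S\log N.
$$

As $S\ge1$, this gives $d-2\le32\log N+(2d+4)\eta<32\log N+1$, a contradiction. ∎

*Proof of Theorem 3.1.* At a critical point with positive semidefinite Hessian, Lemma 1 makes every $y_{ij}$ negative. Then $t\,\partial_tL+b\,\partial_bL=\sum w_{ij}y_{ij}<0$, which is impossible. This proves part 1.

The function $\psi(t)=\log(t+1/t)$ satisfies $\psi>0$, $\psi'\le1$ and $t\psi'\ge-1$. So Lemma 1 applies at every critical point of $L_\eta$ with positive semidefinite Hessian, and each such point is a constellation. Moreover, $L_\eta$ has compact sublevel sets: $\psi$ confines $t$, and $L$ then confines $b$.

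Let $\Omega$ be a component of $\{L<c\}$. Choose $\eta\in(0,1/(3d)]$ so small that $L_\eta<c$ somewhere in $\Omega$. Since $L=c$ on $\partial\Omega$, the minimum of $L_\eta$ over $\overline\Omega$ is attained inside $\Omega$. That point is a constellation, proving part 2.

For part 3 we use two published results.

- A gradient trajectory of a real-analytic function that stays in a compact set converges to a critical point [Łoj84].
- Let $g$ be a $C^1$ self-map of a manifold with everywhere invertible differential. The points whose orbits converge to a fixed point where $Dg$ has an eigenvalue of modulus greater than 1 form a null set [LPP+19, Theorem 2].

Apply the first to $L_\eta$ and the second to the time-one map of its flow. Almost every trajectory converges to a critical point with positive semidefinite Hessian, hence to a constellation. ∎

### 3.2 Spurious Valleys with a Locked Encoder

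Now fix distinct vectors $U_1,\dots,U_N$ and train only $V,t,b$. Step 3 above moved both members of a pair, so it is no longer available. The threshold drops from exponential to linear.

**Proposition 1** (Padding Removes Spurious Valleys). *If the locked vectors do not span $\mathbb R^d$, there is no spurious valley. In particular, this holds when $N\le d-1$. It holds for every $N$ if we append a zero coordinate to each $U_i$ and train the $V_i$ in $\mathbb S^d$.*

*Proof.* Let $\zeta$ be a unit vector orthogonal to all $U_i$. At any starting point, write $tV_i=v_i\pm\sqrt{t^2-\|v_i\|^2}\,\zeta$ with $v_i\perp\zeta$, and keep these signs fixed. The loss is a convex function of $(v,t,b)$ on the convex set $\{t>0,\ \|v_i\|\le t\}$. Its infimum is zero, as the choice $v_i=tU_i$ shows. Line segments therefore join the starting point to points of arbitrarily small loss, without exceeding the initial loss. ∎

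**Theorem 3.2** (Locking Creates Spurious Valleys). *There are absolute constants $c,C>0$ such that the following holds for all large $d$ and all $N$ with*

$$
d+Cd/\log d\le N\le e^{cd}.
$$

*For some distinct locked vectors $U_1,\dots,U_N\in\mathbb S^{d-1}$, the loss has a spurious valley that contains a local minimum with $V_1=-U_1$. Throughout this valley, $L\ge c(N-d)\log(N-d)$.*

For $N\ge2d$, the loss in this valley is $\Omega(N\log N)$. This is the order of the loss of a model that maps all inputs to one vector and tunes only its bias.

*Proof Sketch.* Appendix A has the complete argument. Put $U_1$ at the south pole, inside a tight cluster of near-duplicate images. Put $V_1$ at the north pole, surrounded by a wall of $d$ further images. For $V_1$ to escape, either $t$ must decrease, which softens the wall, or $b$ must increase, which lowers it. Both changes make the near-duplicates harder to distinguish. A cluster of size $k$ can incur loss of order $k\log k$, while keeping the wall stiff costs only $O(d)$.

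### 3.3 Spurious Valleys with Two Trainable Encoders

**Theorem 3.3** (Spurious Valleys Exist in Every Large Dimension). *There is an absolute constant $C$ such that, for all large $d$ and all $N\ge\exp(d^C)$, the loss with $U,V,t,b$ all trainable has a spurious valley.*

*Proof Sketch.* Appendix B has the complete argument. Nothing is locked now, so the walls must hold each other in place. In a small cap of the sphere, a misclassified positive pair acts as a stretched spring, and negative pairs act as struts. We build a rigid framework of such springs and struts, and place many embeddings at each of its sites. The multiplicities set the lengths of the struts. Further, well-separated pairs prevent $t$ and $b$ from releasing the stress.

## 4 Limitations and Future Directions

We resolve Problem 1 asymptotically for a locked encoder, but only partly for two trainable encoders. In that case the answer lies between $e^{(d-3)/32}$ and $\exp(d^C)$, and we do not know whether it is $e^{\Theta(d)}$.

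All results concern free embeddings and the full-batch loss. The convergence statement uses a penalty, and it gives neither a rate nor a bound on the final margin. The locked example is a worst-case construction with large constants. A spurious valley is open, so an initialization with full support lands in it with positive probability, but we do not estimate this probability. It would be useful to test whether padding helps on real data with many near-duplicates.

## References

[Aur87] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.*, 1987.

[BBKP26] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[BBNP25] K. Bangachev, G. Bresler, I. Noman, Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. *NeurIPS*, 2025. arXiv:2509.18552.

[BT24] T. Behnia, C. Thrampoulidis. Supervised contrastive representation learning: landscape analysis with unconstrained features. arXiv:2402.18884.

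[BVB16] N. Boumal, V. Voroninski, A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.

[JBAS10] M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.

[LCS24] C. Lee, J. Chang, J. Sohn. Analysis of using sigmoid loss for contrastive learning. *AISTATS*, 2024.

[Łoj84] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.

[LPP+19] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

[MMMO17] S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

[RW81] B. Roth, W. Whiteley. Tensegrity frameworks. *Trans. Amer. Math. Soc.*, 1981.

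[TGW+25] M. Tschannen et al. SigLIP 2: multilingual vision-language encoders with improved semantic understanding, localization, and dense features. arXiv:2502.14786.

[VBB19] L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.

[WW20] I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 2020.

[YWZ+22] C. Yaras, P. Wang, Z. Zhu, L. Balzano, Q. Qu. Neural collapse with normalized features: a geometric analysis over the Riemannian manifold. arXiv:2209.09211.

[ZDZ+21] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, Q. Qu. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375.

[ZMKB23] X. Zhai, B. Mustafa, A. Kolesnikov, L. Beyer. Sigmoid loss for language image pre-training. *ICCV*, 2023.

[ZWM+22] X. Zhai et al. LiT: zero-shot transfer with locked-image text tuning. *CVPR*, 2022.

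## A Omitted Proofs from Section 3.2: The Locked Encoder

Both constructions use the following fact. Other notation introduced in an appendix is local to it.

**Observation 1** (Crowding Is Costly). *For all large $n$ and all $z\in\mathbb R$,*

$$
\ell(-z)+(n-1)\,\ell\big(z-\tfrac12\log n\big)\ge\tfrac13\log n.
$$

*Proof.* If $z\le-\frac13\log n$, the first term suffices. Otherwise the second is at least $(n-1)n^{-5/6}/2$. ∎

*Proof of Theorem 3.2.* Set

$$
k=N-d-1,\qquad T=\frac{k\log k}7,\qquad\epsilon=\frac{20\log k}T=\frac{140}k,\qquad\gamma=\frac1{\sqrt2}.
$$

For a large constant $C$ we have $T\ge1000d$, and hence $N\le k\log k$. Asymptotics are as $d\to\infty$, uniformly in $N$. A quantity is *negligible* if it is $e^{-\Omega(T)}$.

Fix a unit vector $e$. Split $\{2,\dots,N\}$ into a *wall* $\mathcal W$ of size $d$ and a *cluster* $\mathcal K$ of size $k$. Let $\{\omega_j\}_{j\in\mathcal W}$ be unit vectors forming a regular simplex in $e^\perp$.

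In a $(d-3)$-dimensional subspace of $e^\perp$, choose unit vectors $\{Z_i\}_{i\in\mathcal K}$ with sum zero and pairwise inner products at most $1/2$. To do so, take independent random vectors together with their negatives, and for odd $k$ include an equilateral triple in an orthogonal plane. This fails with probability at most $k^2e^{-\Omega(d)}$, which is less than 1 for small $c$. Define

$$
U_1=-e,\qquad U_j=\gamma(e+\omega_j)\ \ (j\in\mathcal W),\qquad U_i=-\sqrt{1-\epsilon^2}\,e+\epsilon Z_i\ \ (i\in\mathcal K).
$$

The vectors indexed by $\mathcal K\cup\{1\}$ are within $2\epsilon$ of each other. We first minimize $L$ on the slice $\{V_1=e\}$, and then show that releasing $V_1$ does not help.

*Step 1: A point of loss below $2T$.* Take $t=T$, $b=\gamma T(1+3\epsilon/4)$ and $V_1=e$. Take $V_j=U_j$ on the wall and $V_i=\gamma(Z_i-e)$ on the cluster. Every negative pair has inner product at most $\gamma(1+\epsilon/2)$. Every positive pair except the first has inner product at least $\gamma(1+\epsilon-\epsilon^2)$. So $y_{ij}\le-3\log k$ unless $i=j=1$, and $L\le\ell(T+b)+N^2k^{-3}<2T$.

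*Step 2: The inverse temperature stays large.* Consider any point of the slice with $L\le2T$. The terms containing $V_1$ give

$$
L\ge\ell(t+b)+d\,\ell(\gamma t-b)\ge(1+\gamma)t.
$$

Hence $t\le2T$ and $\gamma t-2T/d\le b\le2T$. If $t\le T/80$, then $2t\epsilon\le\frac12\log k$. Observation 1, applied to each $V_i$ in the cluster, would give $L\ge\frac13k\log k>2T$. Therefore

$$
t>T/80>12d,\qquad b/t\ge\gamma-160/d.\tag{6}
$$

The minimizers of $L$ on the slice thus form a nonempty compact set $\mathcal M$, with loss $L^*\ge T/80$.

*Step 3: The total weight between $V_1$ and the wall.* Fix a point of $\mathcal M$ and put $w=\ell'(\gamma t-b)$. We claim that

$$
1/2\le dw\le7.\tag{7}
$$

Let $F_i(V_i)=\sum_j\ell(y_{ji})$ be the part of $L$ containing $V_i$, and define

$$
a_i=w_{ii},\qquad r_i=\sum_{j\ne i}w_{ji},\qquad G_i=\sum_{j\ne i}w_{ji}U_j-a_iU_i,\qquad\lambda_i=\langle G_i,V_i\rangle.
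$$

Stationarity in $b$ and $t$ gives

$$
\sum_i(r_i-a_i)=0,\qquad\sum_i\lambda_i=0.\tag{8}
$$

For $i\ne1$, the vector $V_i$ minimizes $F_i$ over the sphere, so $G_i=\lambda_iV_i$. For any $i$, the second derivative of $F_i$ when $V_i$ rotates toward $\zeta$ is

$$
t^2\sum_j\ell''(y_{ji})\langle U_j,\zeta\rangle^2-t\lambda_i.\tag{9}
$$

Let $j\in\mathcal W$. By (6), $F_j(U_j)$ exceeds $\ell(b-t)$ by a negligible amount. The positive term of $F_j(V_j)$ alone is at least $\ell(b-t)$. So $r_j$ is negligible, and $a_j\le\ell(b-t)$ up to a negligible error.

Let $i\in\mathcal K$. Any unit vector $V$ with $\langle V,-e\rangle\ge\gamma-o(1)$ has inner product at most $o(1)$ with each wall vector. Its wall terms are then negligible by (6). Take such a vector with

$$
\langle V,U_i\rangle=\min\big(1,(b-100\log k)/t\big).
$$

Since $2t\epsilon\le80\log k$, the negative terms of $F_i(V)$ sum to $o(1)$. Hence

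$$
b-t\langle V_i,U_i\rangle\le F_i(V_i)\le F_i(V)\le b-t\langle V,U_i\rangle+1.
$$

So $\langle V_i,-e\rangle\ge\gamma-o(1)$, and the wall terms of $V_i$ are negligible too.

There is a unit vector $\zeta$ orthogonal to $V_i$, to $e$ and to all the $Z$'s. Nonnegativity of (9) in this direction bounds $\lambda_i$ above by a negligible quantity. Pairing $G_i=\lambda_iV_i$ with $-e$ gives

$$
\sqrt{1-\epsilon^2}\,(r_i-a_i)=\lambda_i\langle V_i,-e\rangle+O(\epsilon^2).
$$

As $0\le\langle V_i,-e\rangle\le1$ and $k\epsilon^2=o(1)$, summing yields

$$
\sum_{i\in\mathcal K}\lambda_i-o(1)\le\sqrt{1-\epsilon^2}\sum_{i\in\mathcal K}(r_i-a_i)\le o(1).\tag{10}
$$

Finally, $r_1-a_1=dw-1+o(1)$ and $\lambda_1\le\gamma dw+1$. By (8) and the right inequality in (10), $dw\ge1-o(1)$. Thus $b\le\gamma t+\log(2d)$, so $a_j$ and $\lambda_j$ are negligible on the wall. Now (8) and the left inequality in (10) give

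$$
\sqrt{1-\epsilon^2}\,(dw-1)\le\gamma dw+1+o(1).
$$

Since $2/(1-\gamma)<7$, this proves (7).

*Step 4: Releasing $V_1$.* Because $\sum\omega_j=\sum Z_i=0$, the vector $e$ is a critical point of $F_1$ for every $t,b$. For a unit vector $\zeta\perp e$, we have $\sum_{j\in\mathcal W}\langle U_j,\zeta\rangle^2=\frac d{2(d-1)}$. On $\mathcal M$, by (6) and (7), expression (9) for $i=1$ is at least

$$
\tfrac12t^2w(1-w)-t(\gamma dw+1)\ge tw\,(t/4-3d)>0.
$$

So $\mathcal M$ has a compact neighborhood $\mathcal N$ in which replacing any $V_1\ne e$ by $e$ strictly lowers the loss. Hence $L>L^*$ on $\mathcal N\setminus\mathcal M$, and the points of $\mathcal M$ are local minima. Put $L'=\min_{\partial\mathcal N}L>L^*$. A component of $\{L<L'\}$ that meets $\mathcal M$ lies in $\mathcal N$. It is a spurious valley with loss at least $T/80$. ∎

## B Proof of Theorem 3.3: A Rigid Framework of Springs and Struts

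We write $O^*(x)$ for a quantity of size at most $d^{C_0}x$, where $C_0$ is an absolute constant.

### B.1 The Framework

We use red and blue *sites* in a Euclidean space. Red sites will hold $U$'s and blue sites will hold $V$'s. A *displacement* $\xi$ assigns a vector $\xi_p$ to each site $p$. Its *strain* on a pair $c=(p,q)$ is $s_c(\xi)=\langle p-q,\xi_p-\xi_q\rangle$.

**Lemma 2** (A Stressed Rigid Framework). *For all large $d$, there are $O^*(1)$ sites of norm $O^*(1)$ in $\mathbb R^{d-1}$, with all red-blue distances at least 1. There is a set of red-blue pairs called contacts, and $d$ further, mutually disjoint red-blue pairs called springs. They have the following properties.*

**(F1)** *There are numbers $\nu_p\ge0$, equal to a common value $\nu$ at endpoints of springs and at most $\nu-1$ at the other sites. Every red $p$ and blue $q$ satisfy $\frac12\|p-q\|^2\ge\nu_p+\nu_q-\nu$, with equality on contacts.*

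**(F2)** *The contacts carry stresses $W_c>0$ with $W_c,W_c^{-1}=O^*(1)$ and $\Delta:=\sum_cW_c-d\ge1$. For every $\xi$,*

$$
\sum_{\text{contacts }c}W_c\,s_c(\xi)=\sum_{\text{springs }c}s_c(\xi).
$$

**(F3)** *Suppose that all contact strains of $\xi$ are $O^*(1)$. If $\xi$ is supported on one site, then $\xi=O^*(1)$. In general, $\xi_p=Gp+g+O^*(1)$ for all $p$, where $G$ is antisymmetric and $\|G\|,\|g\|=O^*(\max_p\|\xi_p\|)$.*

*Proof.* Work in $H=\{x\in\mathbb R^d:\sum x_i=0\}$ and let $\omega_i=e_i-\mathbf1/d$. Then $\sum\omega_i=0$, $\langle\omega_i,x\rangle=x_i$ on $H$, and $\|\omega_i\|^2=\kappa:=1-1/d$. Set

$$
T=d^2,\qquad R=\frac{3T}{T+1},\qquad B=4d\,\frac{T-2}{T-5}-4.
$$

Thus $R\to3$ and $B\sim4d$. The red sites are $0$, the points $4\omega_i$, and the points $-B\omega_i$. The blue sites are listed below, with $i,j,l$ distinct. A blue site is in contact with $4\omega_n$ for $n\in I$ and with $-B\omega_k$ for $k\in J$. Sites of type 3 are also in contact with $0$. The springs are $(-B\omega_i,T\omega_i)$.

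| Type | Site $q$ | $I$ | $J$ |
|---|---|---|---|
| 1 | $T\omega_i$ | $\{i\}$ | $[d]\setminus\{i\}$ |
| 2 | $R(\omega_i+\omega_j)$ | $\{i,j\}$ | $[d]\setminus\{i,j\}$ |
| 3 | $2\omega_i+2\omega_j+\omega_l$ | $\{i,j\}$ | $[d]\setminus\{i,j,l\}$ |

The contacts of each blue site satisfy a linear relation

$$
\frac\lambda4\sum_{n\in I}(4\omega_n-q)+\frac\mu B\sum_{k\in J}(-B\omega_k-q)+\lambda_0(0-q)=0,\tag{11}
$$

with these coefficients.

- Type 1: $\lambda_0=0$, $\lambda=-1$ and $\mu=\frac{B(T-4)}{4((d-1)T-B)}\to1$.
- Type 2: $\lambda_0=0$, $\lambda+\mu=R$ and $\lambda/2+(d-2)\mu/B=1$. Thus $(\lambda,\mu)\to(1,2)$.
- Type 3: $\lambda=\mu=1$ and $\lambda_0=\frac12-\frac{d-3}B\to\frac14$.

For types 2 and 3, the coefficients in (11) are positive on all contacts and sum to 1.

*Proof of (F1).* For red $p$, put $\phi_p(q)=\langle p,q\rangle-c_p$, where $c_0=0$, $c_{4\omega_i}=8-20/d$ and $c_{-B\omega_i}=5B/d$. Our parameters satisfy

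$$
\frac{B+4}{4d}=\frac{T-2}{T-5}=\frac{R-2}{2R-5}.
$$

It follows that $\phi_p(q)$ takes a single value $\phi(q)$ on all contacts of $q$. For types 1, 2 and 3, this value is $B(T-5)/d$, $B(2R-5)/d$ and $0$, respectively. The first two are positive, and $\phi_p(q)\le0$ at every other red site.

Let $\alpha_p=\frac12\|p\|^2-c_p$ and $\beta_q=\frac12\|q\|^2-\phi(q)$. Then $\frac12\|p-q\|^2\ge\alpha_p+\beta_q$, with equality on contacts. At endpoints of springs these numbers are $\alpha_{\max}\sim8d^2$ and $\beta_{\max}\sim d^4/2$. Elsewhere they are $O(1)$. Take $\nu_p=\alpha_p+\beta_{\max}$, $\nu_q=\beta_q+\alpha_{\max}$ and $\nu=\alpha_{\max}+\beta_{\max}$.

*Proof of (F2).* The identity is a force balance at each site $p$. The sum of $W_{pq}(p-q)$ over its contacts must equal $p-p'$ if a spring joins $p$ to $p'$, and must vanish otherwise.

At sites of types 2 and 3, let the stresses be $\theta$ times the coefficients in (11). These sites are then balanced, and so is $0$, by symmetry. Again by symmetry, these contacts contribute $\theta F_1\omega_i$ at $4\omega_i$ and $-\theta F_2\omega_i$ at $-B\omega_i$. The $i$-th coordinates give

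$$
\begin{aligned}
\kappa F_1&=(d-1)(d-2)\,\frac{4\kappa-2+5/d}4+O(d)\sim\frac{d^2}2,\\
\kappa F_2&=\binom{d-1}2(d-3)\,\frac{B\kappa-5/d}B+O(d^2)\sim\frac{d^3}2.
\end{aligned}
$$

Give $(4\omega_i,T\omega_i)$ stress $u$, and give each other contact of $T\omega_i$ stress $v/(d-1)$. The remaining balance equations are

$$
\begin{aligned}
\theta F_1&=u(T-4),\\
\theta F_2+v\big(B-\tfrac T{d-1}\big)&=T+B,\\
u(T-4)+v\big(T-\tfrac B{d-1}\big)&=T+B.
\end{aligned}
$$

Divide by $T$ and use the unknowns $(\theta F_2/T,u,v)$. The system tends to a nonsingular one with solution $(1,0,1)$. Hence $\theta\sim2/d$ and $v\to1$, and the first equation gives $u\sim1/d$. All stresses are positive, and those at type 3 sites alone sum to $(1+o(1))d^2$.

*Proof of (F3).* Write $\approx$ for equality up to $O^*(1)$. First suppose that a single site is displaced by $x\in H$.

- At a type 3 site, subtracting the strain at $0$ from the other strains bounds every coordinate except $x_l$.
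- At a site of type 1 or 2, the contacts indexed by $I$ bound the coordinates in $I$, since $T\to\infty$ and $4-2R\to-2$. The other contacts then bound the rest.
- At $0$, the type 3 contacts bound all differences $x_l-x_{l'}$.
- At $4\omega_i$, they bound these differences for $l,l'\ne i$, and the type 1 contact bounds $x_i$.
- At $-B\omega_k$, we have $Bx_k+Tx_i\approx0$ for all $i\ne k$. Summing gives $((d-1)B-T)x_k\approx0$.

In every case $x\approx0$.

For a general displacement, subtract a translation so that $\xi_0=0$. Write $\xi_{4\omega_i}=4X_i$ and $\xi_{-B\omega_i}=BY_i$. Combining the strains at a blue site with the coefficients in (11) eliminates $\xi_q$:

$$
\lambda\sum_{n\in I}\langle4\omega_n-q,X_n\rangle-\mu\sum_{k\in J}\langle B\omega_k+q,Y_k\rangle\approx0.\tag{12}
$$

Let $X,Y$ be the matrices with rows $X_i,Y_i$, and let $Z=X-Y$. For type 3, equation (12) says that

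$$
2(Z_{ij}+Z_{ji})+(Z_{il}-2Y_{li})+(Z_{jl}-2Y_{lj})
$$

is, up to $O^*(1)$, a sum of functions of one index each. Take mixed differences in $(i,j)$ and in $(i,l)$. They show that both $D=Z+Z^\top$ and $D=Z-2Y^\top$ satisfy $D_{il}-D_{i'l}\approx D_{il'}-D_{i'l'}$ for any four distinct indices.

Such a matrix is *additive*, meaning that $D_{il}\approx f_i+f'_l$ for $i\ne l$ and some vectors $f,f'$. Indeed, up to $O^*(1)$, the differences $D_{il}-D_{i'l}$ do not depend on $l$ and add along triples of rows. So they have the form $f_i-f_{i'}$.

Modulo additive matrices, we therefore have $Z^\top\equiv-Z$, $Y\equiv-Z/2$ and $X\equiv Z/2$. Let $G=\frac14\Pi(Z^\top-Z)\Pi$, where $\Pi$ projects onto $H$. The factors $\Pi$ change a matrix only by an additive one. After we subtract the displacement $p\mapsto Gp$, both $X$ and $Y$ are additive. As their rows lie in $H$, this means

$$
X_i\approx\tau+a_i\omega_i,\qquad Y_i\approx(\tau'+a'_i\omega_i)/d
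$$

for some $\tau,\tau'\in H$ and $a,a'\in\mathbb R^d$. Equation (12) becomes

$$
\lambda\sum_{n\in I}\big[4\tau_n-\langle\tau,q\rangle+(4\kappa-q_n)a_n\big]-\frac\mu d\sum_{k\in J}\big[B\tau'_k+\langle\tau',q\rangle+(B\kappa+q_k)a'_k\big]\approx0.\tag{13}
$$

Let $\bar a,\bar a'$ be the means of the entries of $a,a'$. Average (13) over the sites of type 3, and separately over those of type 2. This gives two equations in $(\bar a,d\bar a')$, whose coefficient rows tend to $(4,-4)$ and $(2,-8)$. So $\bar a,\bar a'\approx0$, and we may assume that $a,a'\in H$.

Now each sum of coordinates over $J$ is minus the sum over its complement. For types 3, 2 and 1, equation (13) takes the forms

$$
f^{(1)}_i+f^{(1)}_j+f^{(2)}_l\approx0,\qquad f^{(3)}_i+f^{(3)}_j\approx0,\qquad Tf^{(4)}_i\approx0.
$$

Each $f^{(n)}\in H$ is a linear combination of $\tau,\tau',a,a'$ with scalar coefficients:

$$
\begin{pmatrix}f^{(1)}\\f^{(2)}\\f^{(3)}\\f^{(4)}\end{pmatrix}
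=\left[\begin{pmatrix}0&2&2&4\\-2&3&0&4\\-2&2&1&8\\1&-1&1&0\end{pmatrix}+o(1)\right]
\begin{pmatrix}\tau\\\tau'\\a\\a'\end{pmatrix}.
$$

Varying one index at a time shows that each $f^{(n)}$ is approximately constant, and hence $f^{(n)}\approx0$. The limiting matrix has determinant $-4$. So $\tau,\tau',a,a'\approx0$, and all red displacements are $O^*(1)$. The single-site case then bounds the blue displacements. ∎

### B.2 From the Framework to a Spurious Valley

*Proof of Theorem 3.3.* Let $K=8(\Delta+\text{number of sites})$ and define $\Lambda$ by $N=Ke^{\Lambda\nu}$. The bounds hidden in $O^*$ will not depend on $\Lambda$. By choosing $C$ large, we may assume that $\Lambda$ exceeds any fixed power of $d$.

Put $M_p=\lceil e^{\Lambda\nu_p}\rceil$ and $M=\lceil e^{\Lambda\nu}\rceil$. Divide the indices as follows.

- Each spring $(p,q)$ gets a *class* of $M$ indices $i$, with $U_i$ assigned to $p$ and $V_i$ assigned to $q$.
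- Each other site $p$ gets a class of $M_p$ indices. We assign $U_i$ to $p$ if $p$ is red, and $V_i$ if $p$ is blue. The partner is unassigned.
- The remaining $N_0\ge N/2\ge2\Delta M$ indices form the *reservoir*. Both of their vectors are unassigned.

Let $h=t-b$, $\rho=\sqrt{\Lambda/t}$ and $\Phi(x)=(\rho x,\sqrt{1-\rho^2\|x\|^2})\in\mathbb S^{d-1}$. Let $\Omega$ be the set of parameters satisfying two conditions:

- $t\ge\Lambda^3$ and $|h|\le\Lambda^{1/3}$.
- For some orthogonal matrix $A$, each vector assigned to a site $p$ equals $A\Phi(p+\xi/\Lambda)$, with its own *offset* $\xi$ of norm at most $\Lambda^{1/3}$.

The set $\Omega$ is closed. We will show that every point of $\Omega$ with $L<\inf_\Omega L+1$ is an interior point.

Note that $z_{ij}=h-\frac t2\|U_i-V_j\|^2$. If $U_i,V_j$ are assigned to $p,q$ with offsets $\xi,\xi'$, then on $\Omega$

$$
z_{ij}=h-\tfrac\Lambda2\|p-q\|^2-\langle p-q,\xi-\xi'\rangle+O^*(\Lambda^{-1/3})\le-\Lambda/4.\tag{14}
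$$

*Step 1: An upper bound.* Let $Q=\frac12\sum_{\text{springs}}\|p-q\|^2$. We claim that

$$
\inf_\Omega L\le M\big(\Lambda Q+O^*(1)\big).\tag{15}
$$

Take $h=0$, $A=\mathrm{Id}$ and all offsets zero. Place the unassigned $U$'s of the classes at $\Phi(x_0)$, and their unassigned $V$'s at $\Phi(-x_0)$. Here $x_0=O^*(1)$ is chosen so that $\pm x_0$ are at distance at least $2\sqrt\nu$ from each other and from all sites. In the reservoir, set $U_i=V_i$ equal to distinct fixed points other than $\Phi(0)$. Let $t\to\infty$.

The positive terms of the spring classes total $M(\Lambda Q+O^*(1))$. Those of the other classes total $O^*(M\Lambda e^{-\Lambda})$. Negative terms between assigned vectors total $O^*(M)$, by (F1). Negative terms involving $\pm x_0$ total $O(N^2e^{-2\Lambda\nu})=O^*(1)$. The reservoir contributes $N_0\log2$ in the limit. This proves (15).

From now on, fix a point of $\Omega$ with $L<\inf_\Omega L+1$.

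*Step 2: The mean strains are bounded.* Let $\bar\xi_p$ be the mean offset at $p$, and let $s_c=s_c(\bar\xi)$. Let $L_{\rm spr}$ be the sum of the positive terms of the spring classes. By (14) and (F2),

$$
L_{\rm spr}/M=\Lambda Q+\Delta h-\sum_cW_c(h-s_c)+O^*(\Lambda^{-1/3}),\tag{16}
$$

where $c$ ranges over contacts. For a contact $c=(p,q)$, (F1) gives $M_pM_qe^{-\Lambda\|p-q\|^2/2}\ge M/2$. By (14) and Jensen's inequality, its negative terms total at least $\frac M8e^{h-s_c}$.

Put $\psi_c(x)=\frac18e^x-W_cx$. Let $L_{\rm res}$ be the sum of the terms with both indices in the reservoir. Together with (15), these estimates give

$$
\sum_c\psi_c(h-s_c)+\Delta h+L_{\rm res}/M\le O^*(1).\tag{17}
$$

Each $\psi_c$ is at least $-O^*(1)$, and $\psi_c(x)\le O^*(1)$ forces $x=O^*(1)$. Since $z_{ii}\le h$, we also have

$$
\Delta h+L_{\rm res}/M\ge\Delta h+2\Delta\,\ell(-h)\ge\Delta|h|.
$$

From (15)–(17) we conclude that

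$$
h=O^*(1),\qquad s_c=O^*(1)\ \text{ for all contacts},\qquad L-L_{\rm spr}=O^*(M).\tag{18}
$$

*Step 3: The constraint on $t$ is strict.* Suppose that $t=\Lambda^3$. Partition the sphere into at most $(5t)^d$ cells of diameter at most $1/t$. For $n=\lceil e^{\Lambda/2}\rceil$ we have $n(5t)^d\le N_0/2$. So at least half of the reservoir vectors $V_i$ lie in cells containing at least $n$ of them. For each such $i$, apply Observation 1 to the terms containing $U_i$. This gives $L_{\rm res}\ge N_0\Lambda/12$, contradicting (18).

*Step 4: No individual vector strays.* Let $E_i$ be the sum of all terms containing $U_i$ or $V_i$. Let $j$ be another index in the class of $i$. Replacing $(U_i,V_i)$ by a copy of $(U_j,V_j)$ keeps the point in $\Omega$, and the new value of $E_i$ is at most $E_j+2\ell(h)$. Near-minimality gives $E_i\le E_j+O^*(1)$. Therefore $E_i$ exceeds its class average by at most $O^*(1)$.

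Define a displacement $\delta$ as follows. At each of the one or two sites used by $i$, it is the offset of that vector minus the mean offset. Elsewhere it is zero. Let $M'$ be the size of the class of $i$, and let $c$ range over the contacts at these sites. As in Step 2, contact $c$ contributes at least

$$
\frac M{8M'}\,e^{h-s_c-s_c(\delta)}
$$

to $E_i$. There are two cases.

- If the class is not a spring class, its average is $O^*(M/M')$ by (18). Also $\sum_cW_cs_c(\delta)=0$ by (F2).
- For a spring class, $M'=M$. By (18), the class average is the mean of its positive terms plus $O^*(1)$. By (14) and (F2), the positive term of $i$ exceeds that mean by $\sum_cW_cs_c(\delta)+O^*(1)$.

In both cases,

$$
\sum_c\Big(\tfrac18e^{h-s_c-s_c(\delta)}+W_cs_c(\delta)\Big)\le O^*(1).
$$

By (18), this says that $\sum_c\psi_c(h-s_c-s_c(\delta))\le O^*(1)$. So every $s_c(\delta)$ is $O^*(1)$. The two ends of a spring are not in contact, so the single-site part of (F3) applies to each site separately. It gives $\delta=O^*(1)$.

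*Step 5: Removing a rotation.* By (18), (F3) and Step 4, every offset at $p$ equals $Gp+g+O^*(1)$, where $\|G\|,\|g\|=O^*(\Lambda^{1/3})$. Consider the orthogonal matrix

$$
A'=\exp\left[\frac1\Lambda\begin{pmatrix}G&\rho g\\-\rho g^\top&0\end{pmatrix}\right].
$$

Expanding the exponential and using $\rho\le1/\Lambda$ gives

$$
A'^{-1}\,\Phi\Big(p+\frac\xi\Lambda\Big)=\Phi\Big(p+\frac{\xi-Gp-g+O^*(\Lambda^{-1/3})}\Lambda\Big).
$$

With $AA'$ in place of $A$, all offsets are $O^*(1)$, which is less than $\Lambda^{1/3}$. We also have $|h|<\Lambda^{1/3}$ by (18) and $t>\Lambda^3$ by Step 3. So the point is interior to $\Omega$.

Put $L'=\inf_\Omega L+1$. The nonempty set $\Omega\cap\{L<L'\}$ is both open and closed in $\{L<L'\}$, so it is a union of components. By (14), each positive term of a spring class is at least $\Lambda/4$ throughout $\Omega$. Each of these components is therefore a spurious valley. ∎
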